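# How Far Can Sufficient Scattering Be Relaxed in ℓ₁-based Dictionary Learning via Volume Minimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Huang proved that a nonsingular $k\times k$ dictionary is globally identified by minimizing its volume under $\ell_1$ constraints whenever the coefficients are sufficiently scattered. This requires the zonotope generated by the normalized coefficients to contain the unit ball. We ask how much of the requirement is necessary. Let $\varrho\le1$ be the volume radius of the largest ellipsoid in the zonotope, so that sufficient scattering demands $\varrho=1$. The classical Dvoretzky–Rogers bound shows that identifiability forces $\varrho>e^{-1/2}\approx0.607$. We prove that this constant is sharp as $k\to\infty$ by constructing sparse identifiable coefficient matrices that approach it. The answer changes when the zonotope is invariant under permutations and sign changes of the coordinates, as in the large-sample limit of the standard generative models. Identifiability then forces $\varrho\ge1-O(1/\log k)$. Within this symmetric class, sufficient scattering is necessary for identifiability if and only if $k\in\{1,2,4,8\}$.

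## 1 Introduction

Complete dictionary learning seeks to recover a nonsingular $A^\natural\in\mathbb R^{k\times k}$ and a sparse $S^\natural\in\mathbb R^{k\times n}$ from their product $X=A^\natural S^\natural$. Many factorizations fit the data, so a criterion must choose among them. Hu and Huang [2023] proposed

$$\underset{A,S}{\text{minimize}}\ \ |\det A|\qquad\text{subject to}\quad X=AS,\quad \|S_{j,:}\|_1\le1,\ \ j=1,\dots,k. \tag{1}$$

Whether (1) succeeds depends only on $S^\natural$. Throughout, coefficient matrices have rank $k$, and their rows are scaled to unit $\ell_1$ norm.

### 1.1 Model identifiability

**Definition 1.1.** The matrix $S^\natural$ is *optimal* if $(A^\natural,S^\natural)$ solves (1). It is *identifiable* if, in addition, every solution agrees with it up to permutation and signs of the atoms.

The analyses of $\ell_1$ dictionary learning by Gribonval and Schnass [2010] and Wu and Yu [2018] are local. Hu and Huang [2023, Theorem 3.2] obtained a global guarantee: $S$ is identifiable if the zonotope $S[-1,1]^n$ contains the unit ball and their boundaries meet only at $\pm e_1,\dots,\pm e_k$. This is the *sufficiently scattered* condition.

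The condition descends from conditions for nonnegative and polytopic matrix factorization [Huang et al., 2013, Tatli and Erdogan, 2021]. It has since been adapted to overcomplete dictionaries [Sun and Huang, 2025] and to blind system identification [Poe et al., 2026]. In these works scattering serves as a sufficient condition, which leaves open how much a better analysis of (1) could gain.

The closest converse results come from convex geometry. Problem (1) asks for a smallest parallelotope containing a zonotope. Dvoretzky and Rogers [1950] bounded the smallest parallelotope around a symmetric convex body in terms of the largest ellipsoid inside it. Nikolov [2015] and Fodor et al. [2019] give probabilistic proofs. Pełczyński and Szarek [1991] showed that the exponential rate of this bound cannot be improved for general symmetric polytopes. However, only zonotopes arise from data in (1), and we know of no earlier extremal examples in that class.

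### 1.2 This paper

We measure scattering by the volume radius $\varrho$ of the largest ellipsoid in the zonotope. Our contributions are as follows.

1. **The sharp constant for general coefficients.** The infimum of $\varrho$ over identifiable matrices with $k$ rows tends to $e^{-1/2}$. The lower bound is classical. The new part is a matching family of zonotopes, which can be generated by sparse matrices.
2. **Asymptotic necessity for symmetric coefficients.** If the zonotope is invariant under signed permutations, identifiability forces it to contain the ball of radius $1-C/\log k$. Hence no fixed radius below one is compatible with identifiability in this class for large $k$.
3. **Exact necessity in four dimensions.** In the same class, identifiability is equivalent to sufficient scattering for $k=1,2,4,8$, and for no other $k$.

The last two results also give conditions on a generative model under which (1) fails for all large sample sizes.

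## 2 Problem Formulation

Write $\|\cdot\|$ for the Euclidean norm. The support function of $S[-1,1]^n$ is the norm

$$f_S(w)=\|S^\top w\|_1 .$$

It is *normalized*, meaning that $f_S(e_j)=1$ for all $j$. Every competing factorization in (1) has the form $(A^\natural W^{-1},WS)$. Thus $S$ is optimal exactly when $f=f_S$ satisfies

$$|\det W|\le\prod_{j=1}^k f(w_j)\qquad\text{for every }W\text{ with rows }w_1^\top,\dots,w_k^\top. \tag{2}$$

It is identifiable when, in addition, (2) is strict for every nonsingular $W$ that is not a scaled permutation. It is sufficiently scattered when $f(w)\ge\|w\|$, with equality only on the coordinate axes. We apply these three terms to any normalized norm. The theorem of Hu and Huang follows from Hadamard's inequality.

**Definition 2.1 (Scattering radius).** For a normalized norm $f$, let

$$\varrho(f)=\max\{|\det T|^{1/k}:\ \|T^\top w\|\le f(w)\text{ for all }w\},\qquad \varrho(S)=\varrho(f_S).$$

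For $f=f_S$, the constraint says that $T$ maps the unit ball into the zonotope. The rows of a feasible $T$ have length at most one. Therefore $\varrho\le1$, with equality exactly when the zonotope contains the unit ball.

We use the duality between ellipsoids and $D$-optimal designs [Nikolov, 2015, Lemma 7]:

$$\varrho(S)^{-2k}=\max_\mu\ \det\big(k\,\mathbb E_{w\sim\mu}[ww^\top]\big), \tag{3}$$

where $\mu$ ranges over probability measures on the polytope $\{f_S\le1\}$.

The next lemma breaks ties. In terms of data, it replaces $S$ by $[S,\tau I]/(1+\tau)$.

**Lemma 2.2.** *If $f$ is optimal and $\tau>0$, then $(f+\tau\|\cdot\|_1)/(1+\tau)$ is identifiable.*

*Proof.* Suppose $W$ is nonsingular and is not a scaled permutation. Then $|\det W|\le\prod_j\|w_j\|<\prod_j\|w_j\|_1$. The geometric mean is superadditive, so

$$\prod_j\big(f(w_j)+\tau\|w_j\|_1\big)^{1/k}\ge\prod_jf(w_j)^{1/k}+\tau\prod_j\|w_j\|_1^{1/k}>(1+\tau)|\det W|^{1/k}.\qquad\square$$

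## 3 Limits of global identifiability

### 3.1 General coefficients

**Theorem 3.1.**

*(a) (Dvoretzky–Rogers.) Every optimal $S$ with $k$ rows satisfies $\varrho(S)\ge(k!/k^k)^{1/(2k)}>e^{-1/2}$.*

*(b) For every $\varepsilon>0$ there is an integer $s$ with the following property. For every $k\ge s$ there is an identifiable $S\in\mathbb R^{k\times n}$, with $n\le sk$ and at most $s$ nonzeros per column, such that*

$$\varrho(S)\le e^{-1/2}+\varepsilon .$$

The proof is in Appendix A. For (b), we build a graph with a highly redundant family of cycles of length $d$, called faces, and use its cycle space as the row space of the data. The faces are nearly isotropic, which makes the right-hand side of (3) large. They also overlap like a tree, so their Gram determinants are controlled by counts of matchings. Bregman's bound on permanents then shows that every basis loses a factor of almost $\sqrt e$ per row.

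The theorem also limits a method of proof. Applying Hadamard's inequality in the best possible Euclidean norm gives $|\det W|\le\varrho^{-k}\prod_jf(w_j)$. On identifiable instances of (1), this bound can be loose by a factor of $e^{k/2-o(k)}$, and it is never loose by more than $e^{k/2}$.

### 3.2 Symmetric coefficients

**Assumption 3.2 (Symmetry).** The norm $f$ is invariant under permutations and sign changes of the coordinates.

This holds for $f_S$ when the multiset of columns of $S$ has the same invariance. The largest inscribed ellipsoid is unique, so under Assumption 3.2 it is a ball, and

$$\varrho(f)=\min_{\|w\|=1}f(w).$$

**Theorem 3.3.** *There is an absolute constant $C$ such that, for $k\ge2$, every optimal normalized norm on $\mathbb R^k$ satisfying Assumption 3.2 has $\varrho(f)\ge1-C/\log k$.*

The proof, in Appendix B, turns one direction $w$ with small $f(w)$ into a whole competing dictionary. It constructs a matrix, most of whose rows are essentially signed permutations of $w$, that attains Hadamard's bound up to a factor $1-O(1/\log k)$ per row.

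When all entries of $w$ have equal magnitude, approximate Hadamard matrices already do this [Alexeev et al., 2025]. Here the entries are arbitrary and may occupy many scales. We combine random group convolutions with Clifford matrices, a standard ingredient of orthogonal designs [Geramita and Seberry, 1979].

The next theorem determines when the error term can be removed.

**Theorem 3.4.**

*(a) Let $k\in\{1,2,4,8\}$. A normalized norm satisfying Assumption 3.2 is optimal if and only if $\varrho=1$. It is identifiable if and only if it is sufficiently scattered.*

*(b) For every other $k$, there is an identifiable matrix $S$ with $k$ rows such that $f_S$ satisfies Assumption 3.2 and $\varrho(S)<1$.*

These dimensions are those of the real numbers, complex numbers, quaternions and octonions. The proof is in Appendix C.

### 3.3 Probabilistic consequences

Suppose that, before normalization, the columns of $S^\natural$ are independent copies of a random vector $\xi$. Assume that its law is invariant under signed permutations and that $0<\mathbb E|\xi_1|<\infty$. This covers independent entries with a common symmetric law, including the Bernoulli–Gaussian model. It also covers uniformly random supports with i.i.d. symmetric nonzeros. Put

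$$f(w)=\frac{\mathbb E|w^\top\xi|}{\mathbb E|\xi_1|},\qquad r_k=\min_{\|w\|=1}f(w).$$

**Corollary 3.5.** *In each of the following cases, almost surely the ground truth fails to solve (1) for all sufficiently large $n$:*

1. *$k\ge2$ and $r_k<1-C/\log k$;*
2. *$k\in\{2,4,8\}$ and $r_k<1$;*
3. *the entries of $\xi$ are i.i.d., the same scalar law has $r_{k_0}<1$ in some dimension $k_0$, and $k\ge2^{k_0+1}$.*

*Proof.* It suffices to find one $W$ that violates (2) for $f$. By the strong law of large numbers, that $W$ eventually violates (2) for the sample.

In the first two cases, Theorems 3.3 and 3.4 supply $W$. In the third, take a unit vector $w\in\mathbb R^{k_0}$ attaining $r_{k_0}$, and take the matrices $\gamma_c$ of Lemma B.1 with $D=k_0$. The matrix $\sum_cw_c\gamma_c$ is orthogonal, and its rows are signed permutations of $(w,0)$. Complete it with an identity block. $\square$

## 4 Conclusion

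In terms of the scattering radius, the room for improving the theorem of Hu and Huang is asymptotically a factor of exactly $\sqrt e$ for general data. Under sign and permutation symmetry it vanishes as $k$ grows, and it is zero precisely for $k=1,2,4,8$. We have not optimized $s(\varepsilon)$ or $C$, and the values given by the proofs are large. We do not know whether the rate $1/\log k$ is sharp.

## References

B. Alexeev, J. Jasper, and D. G. Mixon. Asymptotically optimal approximate Hadamard matrices. arXiv:2511.14653, 2025.

L. M. Bregman. Some properties of nonnegative matrices and their permanents. *Soviet Math. Doklady*, 14, 1973.

M. W. Davis. *The Geometry and Topology of Coxeter Groups*. Princeton University Press, 2008.

A. Dvoretzky and C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. *Proc. Natl. Acad. Sci. USA*, 36, 1950.

P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 12, 1963.

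F. Fodor, M. Naszódi, and T. Zarnócz. On the volume bound in the Dvoretzky–Rogers lemma. *Pacific J. Math.*, 301, 2019.

A. V. Geramita and J. Seberry. *Orthogonal Designs: Quadratic Forms and Hadamard Matrices*. Dekker, 1979.

C. D. Godsil and I. Gutman. On the matching polynomial of a graph. In *Algebraic Methods in Graph Theory*, 1981.

R. Gribonval and K. Schnass. Dictionary identification: sparse matrix-factorization via $\ell_1$-minimization. *IEEE Trans. Inf. Theory*, 56, 2010.

J. Hu and K. Huang. Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. In *NeurIPS*, 2023.

K. Huang, N. D. Sidiropoulos, and A. Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Process.*, 62, 2013.

A. Hurwitz. Über die Composition der quadratischen Formen von beliebig vielen Variablen. *Nachr. Ges. Wiss. Göttingen*, 1898.

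A. Nikolov. Randomized rounding for the largest simplex problem. In *STOC*, 2015. Numbering follows arXiv:1412.0036.

A. Pełczyński and S. J. Szarek. On parallelepipeds of minimal volume containing a convex symmetric body in $\mathbb R^n$. *Math. Proc. Cambridge Philos. Soc.*, 109, 1991.

K. Poe, U. K. R. Tadipatri, B. D. Haeffele, and R. Vidal. BLISS: global blind identification of linear systems with sparse inputs. arXiv:2604.00520, 2026.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd edition, 2014.

J.-P. Serre. *Trees*. Springer, 1980.

Y. Sun and K. Huang. Global identifiability of overcomplete dictionary learning via L1 and volume minimization. In *ICLR*, 2025.

G. Tatli and A. T. Erdogan. Polytopic matrix factorization: determinant maximization based criterion and identifiability. *IEEE Trans. Signal Process.*, 69, 2021.

S. Wu and B. Yu. Local identifiability of $\ell_1$-minimization dictionary learning: a sufficient and almost necessary condition. *J. Mach. Learn. Res.*, 18, 2018.

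## A Proof of Theorem 3.1

Notation introduced in each appendix is local to it.

Fix an orientation of a graph with $n$ edges. An oriented simple cycle $C$ has a signed indicator vector $\chi_C\in\{0,\pm1\}^n$. These vectors span the *cycle space* $E$. Every element of $E$ is a nonnegative combination of oriented cycles whose signs agree with its own. Consequently,

$$P:=\{x\in E:\|x\|_1\le1\}=\operatorname{conv}\{\pm\chi_C/|C|\}. \tag{4}$$

**Lemma A.1.** *Let $d\ge4$ be even, and let $D\ge4$ and $L\ge2$ be integers. There is a finite connected graph with $n$ edges, together with a family of $d$-cycles called faces, such that:*

1. *every edge lies in exactly $D$ faces, and $k:=\dim E\ge(1-2/D)n$;*
2. *the bipartite edge–face incidence graph has no cycle of length at most $2L$;*
3. *every cycle $C$ with $|C|\le L$ is a combination of faces, $\chi_C=\sum_\sigma a_\sigma\chi_\sigma$, with $\sum_\sigma|a_\sigma|\le|C|/(d-2)$.*

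*Proof.* Take a finite $D$-regular graph $\Gamma$ of girth greater than $2L$ [Erdős and Sachs, 1963]. Define the Coxeter group

$$H=\big\langle\, s\in V(\Gamma)\ \big|\ s^2=1\text{ for all }s,\ \ (st)^{d/2}=1\text{ for all edges }st\text{ of }\Gamma\,\big\rangle .$$

We use two standard facts about Coxeter groups [Davis, 2008]. First, the subgroup $H_J$ generated by $J\subseteq V(\Gamma)$ has the analogous presentation for the induced graph $\Gamma_J$. Second, $H$ is residually finite, because it is a finitely generated linear group. Thus any finite subset of $H$ injects into some finite quotient.

The edges of the Cayley graph of $H$ are the cosets $h\langle s\rangle$, labeled by $s$. Its faces are the $d$-cycles $h\langle s,t\rangle$, labeled by $s$ and $t$, where $st$ is an edge of $\Gamma$. Let $\mathcal I_J$ be the incidence graph of the edges and faces whose labels all lie in $J$.

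*If $|J|\le2L$, then $\mathcal I_J$ is a forest.* Indeed, $\Gamma_J$ is a forest. A component of $\mathcal I_J$ takes its labels from one tree $\Gamma_{J'}$ of that forest and lies in one coset of $H_{J'}$. By its presentation, $H_{J'}$ is the amalgam of the groups $\langle s,t\rangle$ along the groups $\langle s\rangle$, over the barycentric subdivision of $\Gamma_{J'}$. The incidence graph of their cosets is the associated Bass–Serre tree [Serre, 1980, §I.4.4]. This proves the claim.

Now let $C$ be a cycle of length at most $L$ in the Cayley graph, with label set $J$. Its word is a product of conjugates of the relators of $H_J$ and their inverses. Hence $\chi_C=\sum a_\sigma\chi_\sigma$, a finite sum over faces in $\mathcal I_J$.

Root each component of $\mathcal I_J$ at an edge. Every face $\sigma$ has $d-1$ child edges $e$, and each of them satisfies

$$|a_\sigma|\le|\chi_C(e)|+\sum_{\sigma'\text{ child of }e}|a_{\sigma'}|.$$

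Summing over these pairs $(\sigma,e)$ gives $(d-1)\sum|a_\sigma|\le|C|+\sum|a_\sigma|$. This is property 3 for $H$.

Choose a finite quotient $Q$ of $H$ into which the ball of radius $dL$ injects. Take its Cayley graph with the projected faces. By homogeneity and injectivity, every cycle of length at most $L$ lifts to a cycle for $H$. Projecting the decomposition of the lift gives property 3. An incidence cycle of length at most $2L$ would also lift, and it would use at most $2L$ labels. The claim excludes this, which gives property 2.

An edge labeled $s$ lies in one face for each neighbor of $s$ in $\Gamma$. Finally, $n=|V(\Gamma)||Q|/2\ge D|Q|/2$ and $k=n-|Q|+1$. This gives property 1. $\square$

Fix $d$, $D$ and $\theta\in(0,1/2)$, and set

$$\eta=\theta^2,\qquad a=\frac{(d!)^{1/d}}{d},\qquad \Lambda=\Big(\frac d{d-2}\Big)^2(a+2\theta)\,e^{4\theta}\,\theta^{-4/D}.$$

Choose a polynomial $q$ with $|q(x)-\log(\eta+x)|\le\theta$ on $[0,D]$. Apply Lemma A.1 with $L\ge\max\{\deg q,\ d/\eta\}$. Property 1 gives $n\le2k$ and $n-k\le4k/D$.

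**Lemma A.2.** *If all rows of $Y\in\mathbb R^{k\times n}$ lie in $\sqrt d\,P$, then $\det(\eta I+YY^\top)\le\Lambda^k$.*

*Proof. Step 1: reduction to faces.* Expanding over subsets $\mathcal J$ of rows gives

$$\Psi(Y):=\det(\eta I+YY^\top)=\sum_{\mathcal J}\eta^{k-|\mathcal J|}\det(Y_{\mathcal J}Y_{\mathcal J}^\top). \tag{5}$$

Thus $\Psi$ is convex and even in each row. Multiplying a row by $c\ge1$ multiplies $\Psi$ by at most $c^2$.

Put $u_\sigma=\chi_\sigma/\sqrt d$. If $|C|>L$, then $\sqrt d\,\chi_C/|C|$ has squared length at most $\eta$. Otherwise, property 3 places it in $\frac d{d-2}\operatorname{conv}\{\pm u_\sigma\}$. By (4), at the cost of a factor $(d/(d-2))^{2k}$, we may assume that every row either equals some $u_\sigma$ or has squared length at most $\eta$.

Let $U$ consist of the $N$ distinct face rows that occur. The number $\Psi(Y)$ is the Gram determinant of the vectors $(y_i,\sqrt\eta\,e_i)$. List those belonging to $U$ first. Each remaining vector comes from a short row or a repeated face, so it lies within distance $\sqrt{2\eta}$ of the span of the first $N$. Hence

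$$\Psi(Y)\le(2\eta)^{k-N}\det(\eta I+UU^\top). \tag{6}$$

*Step 2: changing the signs.* Let $\tilde U$ be obtained by changing the signs of arbitrary entries of $U$. Its absolute row sums equal $\sqrt d$, and its absolute column sums are at most $D/\sqrt d$. So the spectrum of $\tilde U\tilde U^\top$ lies in $[0,D]$.

For $j\le L$, the trace of $(\tilde U\tilde U^\top)^j$ is a sum over closed walks of length $2j$ in the incidence graph. By property 2, each walk spans a tree and therefore uses every entry an even number of times. Thus $\operatorname{tr}q(\tilde U\tilde U^\top)$ does not depend on the signs. By the choice of $q$,

$$\det(\eta I+UU^\top)\le e^{2\theta N}\det(\eta I+\tilde U\tilde U^\top). \tag{7}$$

*Step 3: counting matchings.* Choose the signs independently and uniformly, as in Godsil and Gutman [1981]. For a set $\mathcal J$ of $r$ faces, let $m(\mathcal J)$ count the ways to select distinct edges, one from each face. In the Cauchy–Binet expansion all cross terms have mean zero, so

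$$\mathbb E\det(\tilde U_{\mathcal J}\tilde U_{\mathcal J}^\top)=d^{-r}m(\mathcal J).$$

Bregman [1973] proved that a square 0–1 matrix with row sums $d_i$ has permanent at most $\prod_i(d_i!)^{1/d_i}$. Append $n-r$ all-one rows to the incidence matrix of $\mathcal J$. The bound gives $m(\mathcal J)(n-r)!\le(ad)^rn^{n-r}$. Since $n^t/t!\le e^{\theta n}\theta^{-t}$, we obtain

$$d^{-r}m(\mathcal J)\le a^re^{\theta n}\theta^{-(n-r)}.$$

Average (7), expand as in (5), and substitute into (6):

$$\begin{aligned}\Psi(Y)&\le(2\theta^2)^{k-N}e^{2\theta N+\theta n}\sum_{r=0}^N\binom Nr\theta^{2(N-r)}a^r\theta^{-(n-r)}\\&=e^{2\theta N+\theta n}\,\theta^{-(n-k)}(2\theta)^{k-N}(a+\theta)^N\\&\le\big(e^{4\theta}\theta^{-4/D}(a+2\theta)\big)^k .\end{aligned}$$

Restoring the factor from Step 1 completes the proof. $\square$

*Proof of Theorem 3.1.* For (a), we recall the argument of Nikolov [2015]. Draw the rows of $W$ independently from a maximizer in (3). Optimality and the Cauchy–Binet formula give

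$$1\ge\mathbb E(\det W)^2=k!\det\mathbb E[ww^\top]=\frac{k!}{k^k}\,\varrho(S)^{-2k}.$$

The strict inequality in (a) follows from $k!>(k/e)^k$.

For (b), choose $k$ points of $P$ with maximal Gram determinant, and let them be the rows of $S_0$. By maximality, $S_0$ is normalized and optimal. The map $w\mapsto S_0^\top w$ identifies $\{f_{S_0}\le1\}$ with $P$. Define

$$R=d\,S_0^\top S_0,\qquad \Phi=\frac1D\sum_\sigma\chi_\sigma\chi_\sigma^\top .$$

Both have range in $E$. All determinants and inverses below are taken on $E$.

Draw $x\in P$ as follows. With probability $\theta$, take a uniformly random row of $S_0$. Otherwise take $\chi_\sigma/d$ for a uniformly random face. There are $nD/d$ faces, so

$$dk\,\mathbb E[xx^\top]=\theta R+c\Phi,\qquad c=(1-\theta)k/n .$$

By (3) and Lemma A.2,

$$\begin{aligned}\varrho(S_0)^{-2k}&\ge\frac{\det(\theta R+c\Phi)}{\det R}=\det\big(\theta I+c\,\Phi^{1/2}R^{-1}\Phi^{1/2}\big)\\&\ge\det\big(\theta I+c\,\Phi^{1/2}(R+\eta I)^{-1}\Phi^{1/2}\big)\\&=\frac{\det(\theta R+\theta\eta I+c\Phi)}{\det(R+\eta I)}\ \ge\ \frac{\det(\theta^3I+c\Phi)}{\Lambda^k}.\end{aligned}$$

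By property 2, two edges share at most one face. As an $n\times n$ matrix, $\Phi$ therefore has unit diagonal, and each row has exactly $D(d-1)$ other nonzero entries, all equal to $\pm1/D$. Thus

$$\|\Phi-I\|_F^2=n(d-1)/D\le2kd/D .$$

At most a fraction $2d/(\theta^2D)$ of its eigenvalues on $E$ are below $1-\theta$, and none is negative. For fixed $d$ and $\theta$, it follows that

$$\liminf_{D\to\infty}\varrho(S_0)^{-2}\ge\frac{(1-\theta)^2(1-2/d)^2}{e^{4\theta}(a+2\theta)} .$$

As $\theta\to0$ and $d\to\infty$, we have $a\to1/e$, and the right-hand side tends to $e$. We can therefore fix an optimal $S_0$, say with $k_0$ rows, such that $\varrho(S_0)\le e^{-1/2}+\varepsilon/3$.

For an arbitrary large $k$, let $S_1$ be block diagonal, with $b=\lfloor k/k_0\rfloor$ copies of $S_0$ and an identity block for the remaining rows. The unit ball of $f_{S_1}$ is the convex hull of the unit balls of the blocks. Since $|\det W|$ is convex in each row, it suffices to check (2) when each row of $W$ lies in one block. The determinant then vanishes or factors, so $S_1$ is optimal.

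Mixing the maximizing measures in (3), with weights proportional to the block sizes, gives $\varrho(S_1)\le\varrho(S_0)^{bk_0/k}$. This is at most $e^{-1/2}+2\varepsilon/3$ for large $k$.

Finally, take $S=[S_1,\tau I]/(1+\tau)$. It is identifiable by Lemma 2.2, and $\varrho(S)\to\varrho(S_1)$ as $\tau\to0$. Its column sparsity and its ratio of columns to rows are bounded in terms of $S_0$ alone. $\square$

## B Proof of Theorem 3.3

**Lemma B.1.** *Let $N=2^{D+1}$. There are orthogonal $N\times N$ matrices $\gamma_1,\dots,\gamma_D,J,F$ such that:*

1. *the $\gamma_c$ are skew-symmetric signed permutations with disjoint supports, and they anticommute in pairs;*
2. *$J$ is a signed permutation with $J^2=-I$, and every entry of $F$ equals $\pm N^{-1/2}$;*
3. *$J$ and $F$ commute with each other and with every $\gamma_c$.*

*Proof.* Take the complex Clifford algebra with anticommuting generators $g_1,\dots,g_D$ satisfying $g_c^2=-1$. View it as a real space whose orthonormal basis consists of the ordered monomials and their multiples by $i$. Multiplication on either side by $g_c$ or $i$ is a signed permutation with square $-I$, and hence is skew-symmetric.

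Let $\gamma_c$ be left multiplication by $g_c$, and let $J$ be multiplication by $i$. Let $F$ be right multiplication by

$$N^{-1/2}(1+i)(1+g_1)\cdots(1+g_D).$$

Each factor, divided by $\sqrt2$, acts orthogonally. The product of the factors is the sum of all basis elements, which gives the entries of $F$. Left and right multiplications commute, and $i$ is central. $\square$

*Proof of Theorem 3.3.* By enlarging $C$, we may assume that $k$ is large. By symmetry, it suffices to bound $f(w)$ for a unit vector with $w_1\ge\dots\ge w_k\ge0$. Set

$$D=\lfloor\tfrac14\log_2k\rfloor-1,\qquad N=2^{D+1},$$

so that $N^4\le k$. Let $m$ be the largest odd integer with $K:=mN^3\le k$.

*Step 1: rounding.* Keep the first $N^2$ coordinates of $w$, which we call the head. Divide the next $N^3(m-1)$ coordinates into consecutive blocks of length $2N$. Replace all entries of block $j$ by its smallest entry $v_j$. Set the remaining coordinates, of which there are at most $3N^3$, to zero. Call the result $w'$.

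A sign-invariant norm is monotone in the absolute values of the coordinates, so $f(w')\le f(w)$. The squared length lost inside the blocks telescopes to at most $2Nw_{N^2+1}^2\le2/N$. The discarded coordinates are the smallest ones, so they contribute at most $3N^3/k\le3/N$. Hence

$$\mu:=\|w'\|^2\in[1-5/N,\ 1].$$

A *piece* is a head coordinate or a block. Its *mass* $\mu_j$ is its squared length in $w'$. Every block has mass at most $2/N<2/D$.

Put each piece of mass at least $2/D$ in a class of its own, and call that class *heavy*. Each heavy class is a single head coordinate. Pack the other pieces greedily into *light* classes with masses in $[2/D,4/D)$, allowing one final class of smaller mass. There are at most $D/2+1\le D$ classes, which we index by $c$.

*Step 2: the competing matrix.* The group $\mathbb Z_2^{2D+2}\times\mathbb Z_m$ has exactly $N^2$ elements with $x=-x$. Its other elements form $N^2(m-1)/2$ pairs $\{x,-x\}$. Assign the former bijectively to the head coordinates and the latter to the blocks. Write $x_j$ for an element assigned to piece $j$, and $T_x$ for the permutation matrix of translation by $x$.

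Take independent uniform variables $\epsilon_j\in\{\pm1\}$ and $r_j\in\{0,1,2,3\}$. Define the $K\times K$ matrices

$$A_j=\begin{cases}\epsilon_jw_j\,T_{x_j}\otimes I,&j\text{ a head coordinate},\\[2pt] v_j\sqrt N\,(R_j+R_j^\top),\quad R_j=T_{x_j}\otimes FJ^{r_j},&j\text{ a block}.\end{cases}$$

They are symmetric, and they commute with each other and with every $I\otimes\gamma_c$. Put

$$B_c=\sum_{j\in c}A_j,\qquad M=\sum_cB_c(I\otimes\gamma_c),\qquad W_0=M+D^{-1}I .$$

Each head coordinate contributes one entry $\pm w_j$ to every row of $M$, and each block contributes $2N$ entries $\pm v_j$. Different pieces use different translations, so these entries do not overlap. Thus every row of $M$, padded with zeros, is a signed permutation of $w'$. Applying (2) to $W_0\oplus I_{k-K}$ gives

$$|\det W_0|^{1/K}\le f(w)+1/D. \tag{8}$$

Moreover, $M$ is skew-symmetric, and anticommutation cancels the cross terms in $M^2$. Therefore

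$$W_0W_0^\top=D^{-2}I+\sum_cB_c^2. \tag{9}$$

*Step 3: the determinant.* The commuting orthogonal matrices $T_x\otimes I$, $I\otimes F$ and $I\otimes J$ have a common complex eigenbasis that does not depend on the random choices. Fix one basis vector. On it, $A_j$ acts as a real scalar $Y_j$. This scalar equals $\pm\epsilon_jw_j$ for a head coordinate and $2v_j\sqrt N\cos(\phi_j\pm r_j\pi/2)$ for a block, where $\phi_j$ is a fixed angle.

The $Y_j$ are independent and symmetric, with $\mathbb EY_j^2=\mu_j$ and $\mathbb EY_j^4\le2\mu_j^2$. The corresponding eigenvalue of (9) is $D^{-2}+Z$, where

$$Z=\sum_cZ_c,\qquad Z_c=\Big(\sum_{j\in c}Y_j\Big)^2,\qquad\mathbb EZ=\mu .$$

The $Z_c$ are independent, and those of heavy classes are constant. For the light classes,

$$\sum_{c\text{ light}}\mathbb EZ_c^2\le3\sum_{c\text{ light}}\Big(\sum_{j\in c}\mu_j\Big)^2\le\frac{12}D .$$

Hence $\operatorname{Var}Z\le12/D$. Applying $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, to the light classes gives $\mathbb Ee^{-tZ}\le e^{-t\mu+6t^2/D}$ for $t\ge0$. With $t=\mu D/24$, Markov's inequality yields

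$$\Pr[Z<\mu/2]\le e^{-\mu^2D/96}.$$

Write $u=Z/\mu-1$. Then

$$\log(D^{-2}+Z)\ge\log\mu+u-u^2-2\log D\cdot\mathbf 1\{Z<\mu/2\}.$$

For $u\ge-1/2$, this follows from $\log(1+u)\ge u-u^2$. For $u<-1/2$, it holds because the left side is at least $-2\log D$ and $\log\mu+u-u^2\le0$. Taking expectations,

$$\mathbb E\log(D^{-2}+Z)\ge\log\mu-\frac{12}{\mu^2D}-2e^{-\mu^2D/96}\log D\ge-\frac{C'}D$$

for an absolute constant $C'$.

Summing over the eigenbasis shows that some realization has $|\det W_0|^{2/K}\ge e^{-C'/D}$. By (8), $f(w)\ge e^{-C'/(2D)}-1/D$. Since $D$ is of order $\log k$, the theorem follows. $\square$

## C Proof of Theorem 3.4

*Proof of (a).* Identify $\mathbb R^k$ with the real numbers, complex numbers, quaternions or octonions. Left multiplications by the standard basis elements are signed permutations $P_1=I,P_2,\dots,P_k$. For every unit vector $w$, the vectors $P_1w,\dots,P_kw$ are orthonormal.

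With these vectors as rows, (2) reads $1\le f(w)^k$. So optimality implies $\varrho=1$. If $f$ is identifiable, the inequality is strict unless $w$ lies on a coordinate axis, which is sufficient scattering. Both converses follow from Hadamard's inequality. $\square$

*Proof of (b).* Below, "invariant" refers to the group of signed permutations.

*Step 1: an exceptional direction.* Hurwitz [1898] proved that a bilinear map $\beta:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ with $\|\beta(x,w)\|=\|x\|\|w\|$ exists only for $k\in\{1,2,4,8\}$.

For signed permutations $P_1,\dots,P_k$, consider the polynomial $\sum_{i<j}\langle P_iw,P_jw\rangle^2$. If it vanished identically, $\beta(x,w)=\sum_ix_iP_iw$ would be such a map. Hence these finitely many polynomials are all nonzero. Choose a unit vector $w^*$, with no zero coordinate, at which none of them vanishes. Its orbit contains no orthonormal basis and no vector orthogonal to a coordinate vector.

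*Step 2: a smooth example.* On the unit sphere, take disjoint closed invariant neighborhoods $\mathcal U$ of this orbit and $\mathcal V$ of $\{\pm e_1,\dots,\pm e_k\}$. By compactness, we can make them so small that $\mathcal U$ contains no orthonormal basis and no vector of $\mathcal U$ is orthogonal to a vector of $\mathcal V$.

Consider the matrices with all rows in $\mathcal U\cup\mathcal V$ and at least one row in $\mathcal U$. They form a compact set containing no orthogonal matrix. So they all satisfy $|\det W|\le e^{-c}$ for some $c>0$.

Let $b_1,b_2$ be smooth invariant functions with values in $[0,1]$, supported in $\mathcal U$ and $\mathcal V$ respectively, with $b_1(w^*)=b_2(e_1)=1$. For $0<t\le c/k$, define

$$g=k-(k+1)b_1-kb_2,\qquad f_0(w)=\|w\|\,e^{t\,g(w/\|w\|)} .$$

Then $f_0(e_j)=1$ and $f_0(w^*)=e^{-t}$.

To check (2), let $W$ have unit rows. If $\sum_jg(w_j)\ge0$, Hadamard's inequality suffices. Suppose instead that the sum is negative. We have $g\ge-1$ everywhere, $g\ge0$ outside $\mathcal U$, and $g=k$ outside $\mathcal U\cup\mathcal V$. Therefore $W$ belongs to the compact set above, and

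$$|\det W|\le e^{-c}\le e^{-tk}\le\prod_jf_0(w_j).$$

The cosine transform $\varphi\mapsto\int|\langle\cdot,s\rangle|\varphi(s)\,ds$ is a continuous bijection of the smooth even functions on the sphere, with continuous inverse; see Schneider [2014, §3.5]. It maps positive constants to positive constants. Since $e^{tg}\to1$ smoothly as $t\to0$, we can fix $t$ so small that $f_0$ is the transform of a positive density. In particular, $f_0$ is an optimal norm.

*Step 3: a finite sample.* Approximate this density by finitely supported measures, average them over signed permutations, and normalize. This gives matrices $S_\nu$ whose norms $f_\nu$ are invariant and converge to $f_0$ uniformly on the sphere.

Fix $\tau>0$ with $e^{-t}+\tau\sqrt k<1$. The matrix $[S_\nu,\tau I]/(1+\tau)$ has the invariant norm

$$F_\nu=\frac{f_\nu+\tau\|\cdot\|_1}{1+\tau}.$$

For large $\nu$ we have $\varrho(F_\nu)\le F_\nu(w^*)<1$. It remains to show that $F_\nu$ is eventually identifiable.

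Suppose not. Along a subsequence there are matrices $W_\nu$ with unit rows, none a signed permutation, such that

$$|\det W_\nu|\ge\prod_jF_\nu(w_{\nu,j}). \tag{10}$$

Pass to a further subsequence along which $W_\nu$ converges. By (10), the limit is nonsingular. By Lemma 2.2 applied to $f_0$, it is a signed permutation.

For large $\nu$, each row of $W_\nu$ therefore has the form $w=\alpha e_l+z$, with $z\perp e_l$ and $\|z\|<\tau/(1+\tau)$. Sign invariance gives $f_\nu(w)\ge|\alpha|$. Hence

$$F_\nu(w)\ge|\alpha|+\frac\tau{1+\tau}\|z\|_1\ge1-\|z\|^2+\frac\tau{1+\tau}\|z\|\ge1,$$

and the last inequality is strict when $z\ne0$. Some row has $z\neq0$, because $W_\nu$ is nonsingular and is not a signed permutation. So the right side of (10) exceeds one, contradicting Hadamard's inequality. $\square$
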